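# The cost of depth in optimal decision making: Exact small-error decision times for noisy multilayer networks

Claude

*Autonomous unpublished manuscript*

The drift diffusion model (DDM) makes the fastest two-alternative decisions for a given error rate, but it places the decision in a single layer. We ask what is possible when evidence must cross a chain of $L$ layers that have bounded firing rates and noisy outputs, but may otherwise compute anything. We assume equiprobable alternatives of known strength, white Gaussian noise, and the same signal-to-noise ratio in every layer, and we let the error rate tend to zero. For feedforward chains of saturating units we find the exact leading term of the minimal mean decision time, at every depth. Such chains match the DDM to leading order if and only if the signal-to-noise ratio of the layers is at least $5/4$ times that of the stimulus. If only the total power of each layer is limited, the ratio needed to match the DDM at all depths is exactly $7/6$. If each layer receives its own noisy output as noiseless, instantaneous feedback, a ratio of $1$ suffices, as it does without feedback when decisions are made at a fixed time.

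## 1. Introduction

### 1.1. Decisions in multilayer networks

Bogacz, Brown, Moehlis, Holmes & Cohen (2006) showed that several neural models of the two-alternative forced choice (TAFC) task reduce to the DDM. The DDM is optimal in both standard paradigms. It is the most accurate procedure under *interrogation* at a fixed time, and the fastest for a given accuracy under *free response* (Wald & Wolfowitz, 1948).

Their Section 7.2.2 points out a gap in this account. The optimal networks have one layer, whereas sensory evidence crosses many before it produces a movement. Numerical studies show that gain modulation recovers part of the performance lost in particular multilayer models (Shea-Brown, Gilzenrat & Cohen, 2008). They do not say how much loss is unavoidable. Can any chain of noisy layers perform as well as the DDM? If not, what is the best it can do?

### 1.2. Relaying a binary hypothesis

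The interrogation version of this question has been studied in information theory (Huleihel, Polyanskiy & Shayevitz, 2019; Jog & Loh, 2021). Ling & Scarlett (2021, 2024) proved that a chain of symmetric discrete channels has the same error exponent as its weakest link. Their block protocols, graded codewords and mixture inequality are the starting point for our constructions.

For one noisy link and a fixed sample size, the tradeoff between the two kinds of error is also known (Weinberger, Kochman & Wigger, 2019; Sreekumar & Gündüz, 2019). There the code may change with the point chosen on the tradeoff. A sequential test needs one code that serves both ends of it. Sequential tests over noiseless quantized links are treated by Mei (2008). We know of no earlier determination of the sequential exponent for a chain of noisy links.

### 1.3. Overview of the article

We show that the weakest-link principle fails under free response, and we find the law that replaces it. Section 2 defines the networks. Section 3 states the results and explains them informally, and Section 4 discusses their scope. All proofs are in Appendix A.

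## 2. Background

### 2.1. The decision problem

The correct alternative $\theta=\pm1$ takes each value with probability $1/2$. After scaling the noise to unit strength, the evidence obeys

$$dX_0=\theta\sqrt a\,dt+dW_0, \tag{2.1}$$

where $a>0$ is the known signal-to-noise ratio (squared drift divided by noise variance). The DDM stops when $|X_0|$ reaches a threshold. Its error rate (ER) and mean decision time (DT) satisfy

$$\mathrm{DT}=\frac{1-2\,\mathrm{ER}}{2a}\ln\frac{1-\mathrm{ER}}{\mathrm{ER}}\sim\frac{\ln(1/\mathrm{ER})}{2a}\qquad(\mathrm{ER}\to0). \tag{2.2}$$

### 2.2. Multilayer networks

Layer $\ell=1,\dots,L$ consists of $n$ units. Their firing rates, measured from the middle of their range, form a *signal* $u_\ell(t)\in\mathbb R^n$. The next layer receives

$$dX_\ell=u_\ell\,dt+dW_\ell. \tag{2.3}$$

The $W_\ell$ are independent standard Wiener processes, and all $X_\ell$ start at zero. We consider two constraints, each with a signal-to-noise ratio $b>0$:

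- **Saturating layers.** Each coordinate of $u_\ell(t)$ lies in $[-\sqrt{b/n},\sqrt{b/n}]$, for a given $n\ge1$.
- **Power-limited layers.** $|u_\ell(t)|^2\le b$, and any finite $n$ may be chosen.

In a *feedforward* network, $u_\ell$ is any progressively measurable function of $X_{\ell-1}$ and of independent private randomness. This allows arbitrary leak, inhibition, memory and gain changes within a layer. In a network with *feedback*, $u_\ell$ may also depend on the past of $X_\ell$, provided Equation 2.3 has a strong solution.

A readout observes only $X_L$. It selects a stopping time $\tau$ and a response, possibly with private randomness. Let $\mathrm{DT}_L(\varepsilon)$ be the infimum of $E\tau$ over all networks and readouts of the given class with $\mathrm{ER}\le\varepsilon$. We study the *decision rate* $\ln(1/\varepsilon)/\mathrm{DT}_L(\varepsilon)$ as $\varepsilon\to0$ with $L$ fixed. For the DDM its limit is $2a$.

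## 3. Optimal performance of multilayer networks

### 3.1. The interrogation paradigm

The following is the Gaussian counterpart of Ling and Scarlett's result, included for comparison.

**Proposition.** *Under either constraint, the least error rate of a feedforward network interrogated at time $T$ is $\exp[-\tfrac12\min(a,b)\,T+o(T)]$, for every fixed $L\ge1$.*

Thus layers with $b=a$ cost nothing in the exponent.

### 3.2. The free-response paradigm

Define

$$r_k(x)=\frac{8b}{5}+\frac{2x-8b/5}{5\cdot2^k-4},\qquad k\ge0. \tag{3.1}$$

**Theorem 1.** *For feedforward networks of saturating layers, and all $a,b>0$ and $L,n\ge1$,*

$$\lim_{\varepsilon\to0}\frac{\ln(1/\varepsilon)}{\mathrm{DT}_L(\varepsilon)}=R_L:=\min\{2a,\ r_L(a),\ r_{L-1}(b)\}. \tag{3.2}$$

Since $r_k(x)$ is a convex combination of $8b/5$ and $2x$, two consequences follow. At every depth, $R_L=2a$ if and only if $b\ge5a/4$. As $L\to\infty$, $R_L\to\min(2a,8b/5)$.

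When $b=a$, the best network is slower than the DDM by the asymptotic factor

$$\frac{2a}{R_L}=\frac{5\cdot2^L-4}{4\cdot2^L-3}=\frac65,\ \frac{16}{13},\ \frac{36}{29},\ \dots\ \longrightarrow\ \frac54. \tag{3.3}$$

The same constant governs the reward rate $\mathrm{RR}=(1-\mathrm{ER})/(\mathrm{DT}+D)$ at long intertrial delays $D$:

$$\inf(1/\mathrm{RR})=D+(1+o(1))\ln D/R_L.$$

The upper bound follows by taking $\varepsilon=1/D$. For the lower bound, use $1/\mathrm{RR}\ge D+\mathrm{DT}+D\cdot\mathrm{ER}$ and separate the cases in which ER is above or below $(\ln D)^2/D$.

### 3.3. Why depth costs time

Suppose that one layer supports decisions of duration $T$ with error $e^{-RT}$. It needs a signal for each alternative. Measure the distance between two signals by the exponent of the probability that noise turns one into the other. These two signals must then be $RT$ apart.

With probability about $e^{-aT/2}$, however, the evidence favors neither alternative. The layer then needs a third signal, meaning "unsure", at distance $RT-aT/2$ from both. Three saturating signals have total pairwise distance at most $4bT$. Hence $3R\le a+4b$, which is $R\le r_1(a)$.

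The next layer meets the same problem whenever noise places its input midway between the two confident signals. Moving those signals apart makes this rarer, but leaves less room for the third. Theorem 1 resolves this conflict at every depth.

### 3.4. Power-limited populations

The loss is not caused only by saturation of individual units.

**Theorem 2.** *For feedforward networks of power-limited layers and every $L\ge1$, all limit points of the decision rate as $\varepsilon\to0$ lie between*

$$\min\{2a,\ 12b/7\}\quad\text{and}\quad\min\{2a,\ 12b/7+a/L\}. \tag{3.4}$$

*In particular, the rate $2a$ is attained at every depth if and only if $b\ge7a/6$.*

### 3.5. Feedback

**Theorem 3.** *For networks with feedback, under either constraint and for every $L\ge1$, the decision rate tends to $2\min(a,b)$.*

A layer that sees its own output can express doubt by actively holding that output near zero. It therefore needs no room for a third signal.

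## 4. General discussion

### 4.1. Summary

One mechanism is optimal for both paradigms in a single layer, but the paradigms separate in a chain. With saturating layers as reliable as the stimulus, feedforward depth leaves the interrogation exponent unchanged. It lengthens highly accurate free responses by between 20% and 25%, whatever the layers compute. Feedback removes this loss to leading order. This gives a normative role to recurrent collaterals or top-down connections that return a layer's transmitted activity to it.

### 4.2. Limitations and extensions

The results concern the leading term at small error rates, and do not give the size of the loss at the error rates of typical experiments. The networks attaining the bounds use a common clock and noiseless internal computation. The lower bounds on DT apply to any more realistic network with the architecture of Section 2.2.

That architecture excludes connections that skip layers, including a neuromodulatory broadcast. Noisy feedback, more than two alternatives, and the exact power-limited rate at finite depth when $b<7a/6$ are not resolved here.

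## Appendix A. Mathematical details

### A.1. Preliminaries

Write $K(P\|Q)$ for Kullback–Leibler divergence, and put $\Lambda(s;P,Q)=-\ln\int dP^s\,dQ^{1-s}$. We use standard properties of these quantities (see van Erven & Harremoës, 2014). Neither increases when both laws pass through the same channel. For equivalent $P,Q$ and $0<s<1$,

$$\Lambda(s;P,Q)=\min_S\,[\,sK(S\|P)+(1-s)K(S\|Q)\,], \tag{A.1}$$

with the minimum at the tilted law $S\propto P^sQ^{1-s}$. For $0\le f\le1$ and any law $S$,

$$-\ln\int f\,dP\le K(S\|P)+\int\ln(1/f)\,dS. \tag{A.2}$$

Let $N_u$ be the law of the output of a deterministic signal $u$ on a time interval, and put $d(u,v)=\frac12\int|u-v|^2dt$. Under $N_u$, the variable $\ln(dN_u/dN_v)$ is normal with mean $d=d(u,v)$ and variance $2d$. Hence $K(N_u\|N_v)=d$ and $\Lambda(s;N_u,N_v)=s(1-s)d$.

Suppose $f(u)=\int\varphi\,dN_u$ with $0\le\varphi\le1$. Hölder's inequality gives $f(v)\le f(u)^{\eta/(1+\eta)}e^{\eta d}$ for all $\eta>0$. Equivalently,

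$$\ln\frac1{f(u)}\le(1+\eta)\,d(u,v)+\Big(1+\frac1\eta\Big)\ln\frac1{f(v)}. \tag{A.3}$$

### A.2. Lower bounds on decision time in feedforward networks

#### A.2.1. Inequalities for one layer

Fix $0<\delta<1/2$ and a network with $\mathrm{ER}\le\varepsilon\le\delta/2$ and finite DT. Subscripts $\pm$ denote conditioning on $\theta$. Put

$$\lambda=\ln\frac1{2\varepsilon},\qquad t_\pm=\frac{E_\pm\tau+1}{1-2\delta},\qquad G_\pm=\{\tau\le t_\pm,\ \text{response }\pm\}.$$

Each conditional error is at most $2\varepsilon$. With Markov's inequality, this gives $P_\pm(G_\pm)\ge\delta$ and $P_\mp(G_\pm)\le e^{-\lambda}$.

By symmetry, assume that $t:=t_+\le t':=t_-$. Put $\bar t=(t+t')/2=(\mathrm{DT}+1)/(1-2\delta)$. Throughout Section A.2, $\mathcal O$ denotes a quantity bounded by $C\sqrt{\bar t}$, where $C$ depends only on $a,b,\delta$. We always take $\eta=\bar t^{-1/2}$ in Equation A.3.

Applying Equation A.3 to the probability of $G_+$ as a function of the sensory drift gives

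$$\lambda\le2a\bar t+\mathcal O. \tag{A.4}$$

Now fix a layer $\ell\ge1$. Let $U_\pm$ be the laws of its signal on $[0,t]$. They are equivalent, because the two laws of $X_0$ on $[0,t]$ are. Let $\Lambda_\ell(s)$ be the function $\Lambda$ for the two laws of $X_\ell$ on $[0,t]$. Data processing gives

$$\Lambda_\ell(s)\le\Lambda(s;U_+,U_-)\le\Lambda_{\ell-1}(s),\qquad\Lambda_0(s)=2at\,s(1-s). \tag{A.5}$$

Because the network is feedforward, $f_\pm(u)=P(G_\pm\mid u_\ell=u)$ does not depend on $\theta$ and has the form required by Equation A.3. The function $f_+$ depends on $u$ over $[0,t]$, and $f_-$ on $u$ over $[0,t']$.

Under $P_\pm$, the event $\{f_\pm(u_\ell)\ge\delta/2\}$ has probability at least $\delta/2$. Condition $P_\pm$ on this event, and let $V_\pm$ be the resulting law of the signal on $[0,t]$. Then $K(V_\pm\|U_\pm)\le\ln(2/\delta)$.

For laws $S,S'$ of admissible signals on $[0,t]$, let $d(S,S')$ be the mean distance between independent draws.

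**Lemma 1.** *For all such $S,S'$ and $0<s<1$,*

$$\lambda\le K(S\|U_-)+d(S,V_+)+\mathcal O, \tag{A.6}$$

$$\lambda\le K(S\|U_+)+d(S,V_-)+2b(t'-t)+\mathcal O, \tag{A.7}$$

$$\Lambda_\ell(s)\le sK(S\|U_+)+(1-s)K(S'\|U_-)+s(1-s)\,d(S,S'). \tag{A.8}$$

*Proof.* We have $\int f_+\,dU_-\le e^{-\lambda}$. Apply Equation A.2, and bound $\ln(1/f_+(u))$ by Equation A.3, averaged over $v\sim V_+$. This gives Equation A.6.

For Equation A.7, extend $S$ to $[0,t']$ using the conditional law, under $P_+$, of the signal given its restriction to $[0,t]$. This leaves the divergence unchanged. Now argue in the same way with $f_-$. The interval $[t,t']$ adds at most $2b(t'-t)$ to any distance.

For Equation A.8, draw $u\sim S$ and $v\sim S'$ independently, and let $M$ be the law of the output of the signal $su+(1-s)v$. By the chain rule and data processing, the divergences of $M$ from the two laws of $X_\ell$ are at most

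$$K(S\|U_+)+(1-s)^2d(S,S')\quad\text{and}\quad K(S'\|U_-)+s^2d(S,S').$$

Use $M$ in Equation A.1. ∎

Put $D_\ell=d(V_+,V_-)$, so that $D_\ell\le2bt$. Taking $S=V_-$ in Equation A.6, and $(S,S')=(V_+,V_-)$ in Equation A.8, gives

$$\lambda\le D_\ell+\mathcal O,\qquad\Lambda_\ell(s)\le s(1-s)D_\ell+\ln(2/\delta). \tag{A.9}$$

#### A.2.2. Saturating layers

If $x,y,z\in[-1,1]$, then $(x-y)^2+(y-z)^2+(z-x)^2\le8$, since by convexity the maximum occurs at a corner. Hence

$$d(S,V_+)+d(S,V_-)+D_\ell\le4bt.$$

Put $\Gamma_\ell=4\Lambda_\ell(1/2)$ and take $S\propto U_+^{1/2}U_-^{1/2}$. By Equations A.1 and A.5, $K(S\|U_+)+K(S\|U_-)\le\Gamma_{\ell-1}/2$. Add Equations A.6 and A.7, use Equation A.9, and note that $4bt+2b(t'-t)=4b\bar t$. The result is

$$\max(\Gamma_\ell,\lambda)\le\tfrac12\Gamma_{\ell-1}+4b\bar t-2\lambda+\mathcal O. \tag{A.10}$$

Iterating over the last $k\ge1$ layers gives

$$\lambda\le2^{-k}\Gamma_{L-k}+2(1-2^{-k})(4b\bar t-2\lambda)+\mathcal O.$$

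Therefore $\Gamma_{L-k}\le2x\bar t+\mathcal O$ implies $\lambda\le r_k(x)\bar t+\mathcal O$.

We use this twice. Since $\Gamma_0\le2a\bar t$, it applies with $k=L$ and $x=a$. Equation A.9 gives $\Gamma_1\le2b\bar t+\mathcal O$, so it applies with $k=L-1$ and $x=b$. (For $L=1$, Equation A.9 gives the latter conclusion directly.)

Together with Equation A.4, this proves $\lambda\le R_L\bar t+\mathcal O$. Letting $\varepsilon\to0$ and then $\delta\to0$ shows that the upper limit of the decision rate is at most $R_L$.

#### A.2.3. Power-limited layers

Here a continuum of signals replaces the three above. Put $S_0=V_-$, $S_1=V_+$, and $S_r\propto U_+^rU_-^{1-r}$ for $0<r<1$. Write

$$p(r)=K(S_r\|U_+),\qquad q(r)=K(S_r\|U_-),\qquad g_\ell(s)=\frac{\Lambda_\ell(s)}{s(1-s)}.$$

Equations A.1 and A.5 give

$$\frac{p(r)}{1-r}+\frac{q(r)}r\le g_{\ell-1}(r)\le2at. \tag{A.11}$$

Let $\nu$ be the probability measure with atoms of mass $1/4$ at $0$ and $1$, and density $1/2$ between them. Two independent draws from $\int S_r\,\nu(dr)$ have mean distance $E\|u\|^2-\|Eu\|^2\le bt$, where the norms are in $L^2[0,t]$. (Averaging distances in this way is the Plotkin device; cf. Shannon, Gallager & Berlekamp, 1967.) Multiplying by four and dropping the diagonal terms,

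$$2\iint_{r'<r}d(S_r,S_{r'})\,dr\,dr'+\int_0^1[d(S_r,V_+)+d(S_r,V_-)]\,dr+\tfrac12D_\ell\le4bt. \tag{A.12}$$

For $0<r'<r<1$, put $w=1-r+r'$ and $s=r'/w$. Equation A.8 becomes

$$g_\ell(s)\le w\Big[\frac{p(r)}{1-r}+\frac{q(r')}{r'}\Big]+d(S_r,S_{r'}).$$

Integrate this against $2\,dr\,dr'$. The pair $(s,w)$ ranges over $(0,1)^2$ and $dr\,dr'=w\,ds\,dw$, so the left side becomes $\int_0^1g_\ell$. On the right, $p(r)/(1-r)$ receives weight $2r-r^2$, and $q(r)/r$ receives weight $1-r^2$.

Now add Equations A.6 and A.7 with $S=S_r$, integrated over $r$. They contribute weights $r$ and $1-r$ to the $q$ and $p$ terms respectively, so both total weights equal $1+r(1-r)$. Define

$$\Psi_\ell=\int_0^1[1+s(1-s)]\,g_\ell(s)\,ds=\int_0^1g_\ell+\int_0^1\Lambda_\ell.$$

Equations A.11 and A.12 yield

$$\int_0^1g_\ell+2\lambda\le\Psi_{\ell-1}+4b\bar t-\tfrac12D_\ell+\mathcal O.$$

By Equation A.9, $\frac12D_\ell=\frac16D_\ell+\frac13D_\ell\ge\int_0^1\Lambda_\ell+\frac13\lambda-\mathcal O$. Therefore

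$$\Psi_\ell+\tfrac73\lambda\le\Psi_{\ell-1}+4b\bar t+\mathcal O.$$

Sum over $\ell$, using $\Psi_L\ge0$ and $\Psi_0=7at/3$. This gives $\lambda\le(12b/7+a/L)\bar t+\mathcal O$. With Equation A.4, the upper bound in Theorem 2 follows as before.

### A.3. Feedforward networks that attain the bounds

#### A.3.1. Blocks and the readout

Divide time into blocks of length $h$. During each block, a layer sends a codeword determined by the input block it has just received. After a latency $Lh$, the readout receives blocks that are independent and identically distributed given $\theta$.

In this section $P_\pm$ denote the laws of one block, $\Lambda(s)=\Lambda(s;P_+,P_-)$, and limits are taken as $h\to\infty$. Call the block laws **$R$-separated** if there are disjoint events $G_\pm$ with

$$P_\pm(G_\pm)\to1,\qquad P_\mp(G_\pm)\le e^{-Rh+o(h)}.$$

The sensory blocks are $2a$-separated, with $G_\pm=\{\pm X_0(h)\ge\sqrt a\,h-h^{2/3}\}$. They have $\Lambda(s)=2a\,s(1-s)h$.

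**Lemma 2.** *If the output blocks of layer $L$ are $R$-separated, with $R>0$, then the lower limit of the decision rate is at least $R$.*

*Proof.* The readout counts $+1$ for a block in $G_+$, $-1$ for a block in $G_-$, and $0$ otherwise. It stops when the count reaches $\pm k$.

Put $\pi=\min P_\pm(G_\pm)$ and $\sigma=\max P_\mp(G_\pm)$, and take $h$ large enough that $\pi>\sigma$. The gambler's ruin formulae give $\mathrm{ER}\le(\sigma/\pi)^k$ and $\mathrm{DT}\le h[L+k/(\pi-\sigma)]$. Letting $k\to\infty$ gives a rate of at least $(\pi-\sigma)\ln(\pi/\sigma)/h$, which is at least $R-o(1)$. ∎

#### A.3.2. One relay step

Suppose that a layer assigns each input block one of $O(h)$ messages $\mu$, and sends a codeword $w_\mu$. Write $d_{\mu\mu'}=d(w_\mu,w_{\mu'})/h$. Suppose also that, uniformly in $\mu$,

$$P_+(\mu)\le e^{-p_\mu h+o(h)},\qquad P_-(\mu)\le e^{-q_\mu h+o(h)}. \tag{A.13}$$

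**Lemma 3.** *(i) Uniformly in $s\in[0,1]$, the output blocks satisfy*

$$\Lambda_{\rm out}(s)\ge h\min_{\mu,\mu'}\,[\,sp_\mu+(1-s)q_{\mu'}+s(1-s)d_{\mu\mu'}\,]-o(h).$$

*(ii) Suppose that two messages, named $+$ and $-$, have $P_\pm(\pm)\to1$ and $d_{+-}\ge R>0$, and that*

$$q_\mu+d_{\mu+}\ge R,\qquad p_\mu+d_{\mu-}\ge R\qquad\text{for all }\mu. \tag{A.14}$$

*Then the output blocks are $R$-separated.*

*Proof.* Part (i) is Ling and Scarlett's mixture bound. Subadditivity of $x^s$ and $x^{1-s}$ gives

$$e^{-\Lambda_{\rm out}(s)}\le\sum_{\mu,\mu'}P_+(\mu)^sP_-(\mu')^{1-s}e^{-s(1-s)d_{\mu\mu'}h},$$

and the sum has $O(h^2)$ terms.

For (ii), define

$$G'_\pm=\{\ln(dN_{w_\pm}/dN_{w_\mu})\ge d_{\mu\pm}h-h^{2/3}\ \text{ for all }\mu\}.$$

These events are disjoint for large $h$, since $d_{+-}\ge R$. Under $N_{w_\pm}$, each log likelihood ratio is normal with mean $d_{\mu\pm}h$ and variance at most $4bh$. A union bound gives $N_{w_\pm}(G'_\pm)\to1$. By the definition of $G'_\pm$, we also have $N_{w_\mu}(G'_\pm)\le e^{-d_{\mu\pm}h+h^{2/3}}$. Sum over $\mu$, using Equations A.13 and A.14. ∎

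**Choosing the messages.** Suppose the input is $R$-separated. Blocks in $G_+$ receive the message $+$, with $(p,q)=(0,R)$. Blocks in $G_-$ receive the message $-$, with $(p,q)=(R,0)$.

For the other blocks we use a curve of points $(p,q)$, parametrized by $z=q-p\in[-\beta,\beta]$. We require that $p=0$ at $z=\beta$ and $q=0$ at $z=-\beta$. We also require that each point satisfy

$$\Lambda(s)\ge[sp+(1-s)q]\,h-o(h)\quad\text{for some }s\in[0,1], \tag{A.15}$$

uniformly along the curve.

The layer computes $Z=h^{-1}\ln(dP_+/dP_-)$ and clips it to $[-\beta,\beta]$. It rounds the result to a grid of $O(h)$ points that contains $\pm\beta$ and has mesh at most $1/h$. The grid point $z$ is the message, and it carries the corresponding $(p,q)$.

For $z<\beta$, Markov's inequality and Equation A.15 bound its probability under $P_+$ by

$$P_+(Z\le z+1/h)\le e^{(1-s)(zh+1)-\Lambda(s)}\le e^{-ph+o(h)}.$$

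At $z=\beta$ the bound is trivial, because $p=0$. The bound under $P_-$ is symmetric. Thus Equation A.13 holds.

#### A.3.3. Saturating layers

If $b>5a/4$, reduce $b$ to $5a/4$, which leaves $R_L=2a$ unchanged. We may therefore assume that $R:=R_L\ge8b/5$. For $0\le\ell\le L$, define

$$x_\ell=(2^{L-\ell}-1)(5R-8b),\qquad\gamma_\ell=R+x_\ell,\qquad\beta_\ell=\gamma_\ell/2+x_{\ell+1},$$

with $x_{L+1}=0$. The inequalities $R\le r_L(a)$ and $R\le r_{L-1}(b)$ say exactly that $\gamma_0\le2a$ and $\gamma_1\le2b$. Also

$$x_\ell\ge2x_{\ell+1}\ge0,\qquad x_1\le2b-R\le R/4.$$

We prove by induction that the output blocks of layer $\ell$ can be made $R$-separated, with

$$\Lambda(\tfrac12)\ge\tfrac14\gamma_\ell h-o(h),\qquad\min\{\Lambda(\tfrac13),\Lambda(\tfrac23)\}\ge\tfrac13\beta_\ell h-o(h). \tag{A.16}$$

For $\ell=0$, this follows from $\Lambda(s)\ge\gamma_0s(1-s)h$ and $\gamma_0\ge R+2x_1\ge6x_1$.

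For the step to layer $\ell$, abbreviate $\gamma=\gamma_{\ell-1}$, $\beta=\beta_{\ell-1}$, $x=x_\ell$ and $\gamma'=\gamma_\ell=R+x$. Then

$$\gamma\ge R+2x,\qquad\beta=\gamma/2+x,\qquad0\le x\le R/4,\qquad\beta_\ell\le R/2+x\le\gamma/2. \tag{A.17}$$

Put $m=2b-\gamma'\ge0$ and $m'=\gamma'-m-4x$. The identity $x_{\ell-1}=2x+5R-8b$ gives $2m=R-\beta$. Since $m\le R/4-x$, we also have $m'\ge3R/4-2x\ge0$.

Split the block into five pieces, with lengths proportional to the weights $m,m,2x,m',2x$. These weights sum to $2b$. The table defines six points $v_j=(p_j,q_j)$ and six codewords $w_j$. On each piece, every unit is at the upper ($+$) or lower ($-$) end of its range.

| $j$ | $v_j$ | $m$ | $m$ | $2x$ | $m'$ | $2x$ |
|---|---|---|---|---|---|---|
| 0 | $(0,R)$ | + | + | + | + | + |
| 1 | $(0,\beta)$ | − | − | + | + | + |
| 2 | $(x,\gamma/2-x)$ | − | − | − | + | + |
| 3 | $(\gamma/2-x,x)$ | − | + | − | − | + |
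| 4 | $(\beta,0)$ | − | + | − | − | − |
| 5 | $(R,0)$ | + | − | − | − | − |

The normalized distance $d_{ij}$ is the total weight of the pieces on which $w_i$ and $w_j$ differ. The map $j\mapsto5-j$ preserves distances and exchanges $p$ with $q$.

The values $q_j+d_{0j}$, for $j=0,\dots,5$, are $R,R,R,R,\gamma',\gamma'$. By symmetry, therefore,

$$q_j+d_{0j}\ge R,\qquad p_j+d_{j5}\ge R. \tag{A.18}$$

We claim that, for all $i,j$,

$$2(p_i+q_j)+d_{ij}\ge\gamma', \tag{A.19}$$

$$\min(2p_i+q_j,\ p_i+2q_j)+\tfrac23d_{ij}\ge R/2+x. \tag{A.20}$$

If $i\ge j$, then $p_i+q_j\ge p_j+q_j\ge\gamma/2$, and both inequalities follow from Equation A.17. Up to the symmetry $(i,j)\mapsto(5-j,5-i)$, the remaining cases are as follows. The last two columns give lower bounds on the left sides.

| $(i,j)$ | $(p_i,q_j)$ | $d_{ij}$ | A.19 | A.20 |
|---|---|---|---|---|
| $(0,1)$ | $(0,\beta)$ | $2m$ | $\gamma$ | $\gamma/2$ |
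| $(0,2),(1,2)$ | $(0,\gamma/2-x)$ | $\ge2x$ | $\gamma$ | $\gamma/2$ |
| $(0,3),(1,3)$ | $(0,x)$ | $\gamma'-2x$ | $\gamma'$ | $(2R+x)/3$ |
| $i\le1,\ j\ge4$ | $(0,0)$ | $\gamma'$ | $\gamma'$ | $2\gamma'/3$ |
| $(2,3)$ | $(x,x)$ | $\gamma'-4x$ | $\gamma'$ | $2\gamma'/3$ |

Since $x\le R/4$, we have $2\gamma'/3\ge(2R+x)/3\ge R/2+x$. This proves the claim.

Use the polygon $v_1v_2v_3v_4$ as the curve of Section A.3.2. Its edges lie on the lines $2p+q=\beta$, $p+q=\gamma/2$ and $p+2q=\beta$. The induction hypothesis therefore gives Equation A.15, with $s=2/3$, $1/2$ and $1/3$ respectively.

The messages $+$ and $-$ use $w_0$ and $w_5$. A message at the point $(1-\omega)v_i+\omega v_{i+1}$ follows $w_i$ for the first fraction $1-\omega$ of each piece, and $w_{i+1}$ for the rest.

Choose a relative position within the pieces uniformly at random, and let $I_\mu$ be the index that message $\mu$ follows there. Then

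$$(p_\mu,q_\mu)=E\,v_{I_\mu},\qquad d_{\mu\mu'}=E\,d_{I_\mu I_{\mu'}}.$$

Equations A.18–A.20 are families of linear inequalities, so they extend to all messages by averaging. Lemma 3 now gives $R$-separation and Equation A.16 for layer $\ell$. Lemma 2 completes the proof of Theorem 1. ∎

#### A.3.4. Power-limited layers

Put $R=\min(2a,12b/7)$. We show that a layer can preserve both $R$-separation and the uniform bound $\Lambda(s)\ge Rs(1-s)h-o(h)$. The sensory blocks have both properties.

Use the curve $(p,q)=R((1-r)^2,r^2)$, $0\le r\le1$. It satisfies Equation A.15 with $s=r$.

In $L^2[0,2]$, define

$$\phi_r=\mathbf 1_{[0,r]}-r/2,\qquad w_r=2\sqrt R\,\Big(\phi_r-\int\phi_{r'}\,\nu(dr')\Big),$$

with $\nu$ as in Section A.2.3. Writing $\Delta=|r-r'|$, we have

$$\tfrac12|w_r-w_{r'}|^2=R\,\Delta(2-\Delta).$$

Direct integration gives $\int\Delta(2-\Delta)\,\nu(dr')=7/12$ for every $r$. Since $\int w_r\,\nu(dr)=0$, it follows that $|w_r|^2=7R/12\le b$.

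The finitely many vectors needed span a Euclidean space. Use them as constant signals, with $w_1$ and $w_0$ for the messages $+$ and $-$. Equation A.14 then holds with equality.

For $0<s<1$, the Cauchy–Schwarz inequality gives

$$\frac{(1-r)^2}{1-s}+\frac{r'^2}{s}+\Delta(2-\Delta)\ge(1-r+r')^2+1-(1-\Delta)^2\ge1.$$

Lemma 3 therefore preserves both properties. Lemma 2 completes the proof of Theorem 2. ∎

#### A.3.5. The interrogation paradigm

No readout can beat the error $\Phi(-\sqrt{aT})$ obtained from $X_0$ itself, where $\Phi$ is the normal distribution function. The two laws of $X_L$ are mixtures of laws $N_u$ whose pairwise total variation distances are at most $2\Phi(\sqrt{bT})-1$. Hence the error is also at least $\Phi(-\sqrt{bT})$.

For the converse direction, put $\gamma=2\min(a,b)$. Quantize every block along the segment from $(0,\gamma/2)$ to $(\gamma/2,0)$, omitting the messages $\pm$. Give the endpoints the two constant extreme signals, and interpolate as in Section A.3.3.

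The endpoints satisfy $2(p_i+q_j)+d_{ij}\ge\gamma$, so Lemma 3(i) preserves $\Lambda(1/2)\ge\gamma h/4-o(h)$. The maximum likelihood decision on $k$ output blocks has error at most $e^{-k\Lambda(1/2)}$. Take $k=\lfloor T/h\rfloor-L$, and let $T\to\infty$ and then $h\to\infty$. This proves the Proposition. ∎

### A.4. Networks with feedback

**Upper bound on the rate.** Consider the divergence of the readout's observations up to $\tau$ under $\theta=+1$ from those under $\theta=-1$. It is at most $2aE_+\tau$, which is the divergence when $X_0$ and all internal noise are observed.

By the innovation theorem (Liptser & Shiryaev, 2001, Ch. 7), under each alternative $X_L$ is, in its own filtration, a Wiener process plus the drift $E_\pm[u_L(t)\mid X_L(s),\,s\le t]$. Both drifts have norm at most $\sqrt b$. Girsanov's theorem therefore also bounds the divergence by $2bE_+\tau$.

Data processing to the response bounds the divergence below by $(1-2\varepsilon)\ln(1/2\varepsilon)-\ln2$. The same argument applies with the alternatives exchanged. Hence the upper limit of the decision rate is at most $2\min(a,b)$.

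**Construction.** We use a third message for doubt. (That feedback helps in sending three messages goes back to Berlekamp, 1964.) Let all units carry $u/\sqrt n$ for a scalar signal $u$. Let $Y$ be the sum of their output increments since the start of the block, divided by $\sqrt n$. Then $dY=u\,dt+dW$ for a standard Wiener process $W$.

If the input block lies in $G_\pm$, send $u=\pm\sqrt b$. Otherwise send

$$u=-\sqrt b\,\tanh(\sqrt b\,Y).$$

In the latter case, Itô's formula shows that $\cosh^2(\sqrt b\,Y)$ has constant drift $b$. Consequently

$$P(|Y(h)|\ge y)\le4(1+bh)\,e^{-2\sqrt b\,y}.$$

Put $G'_\pm=\{\pm Y(h)\ge\sqrt b\,h-h^{2/3}\}$. Given the signal $\pm\sqrt b$, the probability of $G'_\pm$ tends to one. Given either of the other two messages, it is at most $e^{-2bh+o(h)}$.

Each layer therefore preserves $2\min(a,b)$-separation. Lemma 2 completes the proof of Theorem 3. ∎
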